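\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Types}{\mathcal{A}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\WW}{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{\LARGE\bf Peak voltages in plug-and-play DC microgrids: worst-case scaling laws and the limits of line-independent control}
\author{Claude}
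\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Line-independent Plug-and-Play (PnP) controllers stabilize DC microgrids (mGs) of any size and topology. We ask whether they also keep every bus voltage close to its reference. We use the standard averaged linear model, with $N$ Distributed Generation Units (DGUs) and a load step of bounded size at each bus. Energy arguments bound the voltage deviation by $O(\sqrt N)$. For resistive lines and PnP-controlled DGUs with parameters in a compact set, we prove the bound $K(1+t)^{-1/4}$, with $K$ independent of $N$, of the topology and of the line resistances. The exponent $1/4$ is optimal. For lines with any fixed positive time constant, we construct mGs in which the deviation reaches order $\sqrt N/\log N$ under every controller, even centralized or nonlinear, whose output is bounded or grows at most linearly with the state. For a finite catalogue of PnP-controlled DGUs, each with a cap on the total conductance of its lines, we show that the worst-case deviation is $N^{\gamma+o(1)}$. Here $1/\gamma$ is the supremum of the orders $p$ for which a local $\ell^p$ version of passivity can be certified. A single-DGU frequency test is necessary and sufficient for $\gamma=0$, and local gains can always be tuned to pass it.
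\end{abstract}

\section{Introduction}
\label{sec:intro}
A DC mG consists of converter-interfaced sources and loads joined by power lines. Its primary controllers should tolerate the addition and removal of DGUs without a global redesign. PnP controllers for this purpose were introduced in \cite{Tucci2016}. Tucci, Riverso and Ferrari-Trecate \cite{Tucci2018} then showed that, for resistive lines, they can be designed with no information about the lines. They left open how performance depends on the electrical graph.

Later work has mostly strengthened the stability guarantee. Passivity gives explicit gain inequalities and covers $RL$ lines and nonlinear loads \cite{Nahata2020,Strehle2020}. Frequency-domain methods give local stability tests beyond passivity \cite{Lestas2006,Pates2019,Laib2023,Vorobev2026}. Performance has been certified through $L_2$ gains \cite{Sadabadi2021}, regional pole placement \cite{Sun2026}, and sums of storage functions under finite-energy disturbances \cite{Monir2026}.

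Equipment, however, is rated for the voltage at a single bus, and loads change at all buses. If each of $N$ loads changes by one ampere, the injected energy is of order $N$, and an energy bound cannot exclude that it gathers in one capacitor. Size-independent bounds on the worst subsystem are the subject of string stability and scalable input-to-state stability \cite{Swaroop1996,Besselink2018}, where sufficient conditions of small-gain type are available. Scaling limitations have also been studied for variances and for the stability of consensus \cite{Bamieh2012,Tegling2023}. To our knowledge, it was not known whether the controllers of \cite{Tucci2018} admit a size-independent peak bound, nor how fast the peak can grow if they do not.

In this paper we answer these questions for the averaged linear mG model.
\begin{enumerate}[(i)]
\item With resistive lines and DGU parameters in a compact set, all voltage deviations after a bounded load step are at most $K(1+t)^{-1/4}$, in every mG. The exponent cannot be improved, and binary trees are worst-case topologies for identical DGUs (Theorem~\ref{thm:res}).
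\item If the lines have a positive time constant, however small, and their resistances are unrestricted, no such guarantee is possible. Overvoltages of order $\sqrt N/\log N$ occur under every controller with bounded or linearly bounded output (Theorem~\ref{thm:imp}). The energy bound is thus tight up to a logarithm.
\item For a finite catalogue of heterogeneous DGUs with caps on the attached conductance, and line time constants in a compact set, we find the exact growth exponent of the peak (Theorem~\ref{thm:exp}). It is given by local certificates that lose nothing in the exponent. It vanishes if and only if each DGU passes a test that does not involve the other DGUs (Theorem~\ref{thm:test}).
\end{enumerate}
Hence line independence, which suffices for stability, does not suffice for voltage limits once lines are inductive. One number per DGU, an upper bound on the conductance of its lines, is enough to restore them.

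Several ideas come from other areas. Testing a Laplacian against $|x|^{p-2}\bar x$, one edge at a time, is standard for symmetric Markov semigroups \cite{Liskevich1995,Haase2016}. The dependence of $\ell^p$ spectra on $p$ for graphs of exponential growth is studied in \cite{Bauer2013}. Proposition~\ref{pr:cube} adapts the instantaneous mixing of quantum walks on the hypercube \cite{Moore2002} to the wave equation. For $p=2$, our certificates are multiplier conditions of the kind used in \cite{Laib2023,Vorobev2026}. The test in Theorem~\ref{thm:test} is diagonal dominance, a classical sufficient condition. The new point is its necessity.

Section~\ref{sec:model} gives the model. Sections~\ref{sec:res}--\ref{sec:exp} prove the three scaling laws, and Section~\ref{sec:pnp} derives the plug-in test. Section~\ref{sec:ex} works out an example.

\textbf{Notation.} $\|\cdot\|_p$ is the $\ell^p$ norm of a vector or the induced norm of a matrix. A hat denotes the Laplace transform, and $\ii=\sqrt{-1}$. The letters $K,c$ denote positive constants that may change from line to line. They never depend on the size or the topology of the mG.

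\section{DC microgrid model}
\label{sec:model}
\subsection{DGUs, lines and local controllers}
An mG is a finite simple graph whose $N$ nodes are DGUs and whose edges are lines. Following \cite{Tucci2018,Nahata2020}, we use the model
\begin{equation}
\label{eq:model}
\begin{aligned}
C_i\dot V_i&=I_i-G_iV_i-I_{Li}-\textstyle\sum_j I_{ij},\\
L_i\dot I_i&=-V_i-R_iI_i+u_i,\\
\tau_{ij}\dot I_{ij}&=-I_{ij}+g_{ij}(V_i-V_j).
\end{aligned}
\end{equation}
Here $V_i$ is the bus voltage, $I_i$ the filter current, $u_i$ the converter command, and $R_i,L_i,C_i>0$ are the filter parameters. The load consists of a conductance $G_i\ge0$ and a current $I_{Li}$. The line $ij$ carries the current $I_{ij}=-I_{ji}$ and has conductance $g_{ij}=1/R_{ij}>0$ and time constant $\tau_{ij}=L_{ij}/R_{ij}\ge0$. The quasi-stationary line model of \cite{Tucci2018} is the case $\tau_{ij}=0$.

Except in Section~\ref{sec:imp}, each DGU has the PnP controller
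\begin{equation}
\label{eq:ctrl}
u_i=k_{1,i}V_i+k_{2,i}I_i+k_{3,i}v_i,\qquad \dot v_i=V_{ref,i}-V_i,
\end{equation}
and the following assumption is in force.
\begin{assum}
\label{ass:gains}
$k_{1,i}<1$, \ $k_{2,i}<R_i$ \ and \ $0<k_{3,i}<(1-k_{1,i})(R_i-k_{2,i})/L_i$.
\end{assum}
This is the gain set of \cite{Nahata2020}. By the Routh--Hurwitz criterion, it consists of the gains that stabilize the isolated DGU with $G_i=0$. It therefore contains all gains certified by \cite[Theorem 1]{Tucci2018}.

\subsection{Admittance model and step response}
The mG rests at an equilibrium at $t=0$. From now on all variables are deviations from it, and $d_i$ is the deviation of $I_{Li}$. Set
\[
b_i=\frac{R_i-k_{2,i}}{L_i},\qquad \alpha_i=\frac{k_{3,i}}{C_i(R_i-k_{2,i})},\qquad \beta_i=\frac{1-k_{1,i}}{L_iC_i}-\alpha_i .
\]
The gains in Assumption~\ref{ass:gains} correspond bijectively to the triples $(\alpha_i,\beta_i,b_i)\in(0,\infty)^3$. Eliminating $I_i$, $v_i$ and $I_{ij}$ gives $A(s)\hat V=-\hat d$, where
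\begin{equation}
\label{eq:Y}
A(s)=\diag(Y_i(s))+\LL(s),\qquad Y_i(s)=G_i+C_i\Big(s+\frac{\alpha_i}{s}+\frac{\beta_i}{s+b_i}\Big),
\end{equation}
and $\LL(s)$ is the Laplacian with weights $g_{ij}\ell_{\tau_{ij}}(s)$, with $\ell_\tau(s)=1/(1+\tau s)$. For $\re s\ge0$ and $s\ne0$, both $Y_i(s)$ and $\ell_\tau(s)$ have positive real part, so $A(s)$ is invertible.

Let $S(t)$ be the inverse Laplace transform of $(sA(s))^{-1}$. A load step $d$ produces $V(t)=-S(t)d$, and a time-varying load produces $V=-\dot S*d$. Thus $\|S(t)\|_\infty$ is the largest bus deviation at time $t$ caused by steps with $|d_i|\le1$.

By \eqref{eq:Y}, a controlled DGU behaves as a passive circuit containing a shunt inductor of inductance $1/(C_i\alpha_i)$. A step $d_i$ acts as an initial current in that inductor. Stored energy does not increase, so
\begin{equation}
\label{eq:energy}
\sum_iC_iV_i(t)^2\le\sum_i\frac{d_i^2}{C_i\alpha_i}.
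\end{equation}
For parameters in a compact set this gives $\|S(t)\|_\infty\le K\sqrt N$.

\section{Worst-case voltage transients}
\subsection{Resistive lines}
\label{sec:res}
In this subsection the constants depend only on the set $\PP$ below.
\begin{assum}
\label{ass:compact}
All vectors $(C_i,\alpha_i,\beta_i,b_i)$ lie in a fixed compact set $\PP\subset(0,\infty)^4$.
\end{assum}
We will write $S(t)$ as an average over the paths of a random walk. The next result bounds the contribution of one path.

\begin{prop}
\label{pr:kernel}
Let Assumption~\ref{ass:compact} hold and let $(w_i)$ be a probability vector. Put $\bar\alpha=\sum_iw_i\alpha_i$ and $\varphi(s)=\sum_iw_i\beta_i/(s+b_i)$. For $\theta>0$, define $h_\theta$ by
\[
\hat h_\theta(s)=s^{-1}\exp\big(-\theta\bar\alpha/s-\theta\varphi(s)\big).
\]
Then, for $r>0$ and $m=\min\{\theta,r\}$,
\begin{equation}
\label{eq:kernel}
|h_\theta(r)|\le K(\theta r)^{-1/4}e^{-c\sqrt m}+K\,\mathbf 1_{\{m\ge1\}}\frac{m^{1/4}}{r\sqrt\theta}.
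\end{equation}
\end{prop}
\begin{proof}
Move the inversion contour to the imaginary axis, with a small semicircle to the right of $0$. The contribution of the semicircle tends to zero by dominated convergence, because $|e^{-\theta\bar\alpha/s}|$ is at most $1$ there and tends to $0$ in every interior direction. With $\omega=e^u$ we obtain the improper integral
\[
h_\theta(r)=\frac1\pi\im\int_{-\infty}^\infty\rho(u)e^{\ii\psi(u)}\,du,
\]
\[
\rho=\exp\Big(-\theta\sum_i\frac{w_i\beta_ib_i}{b_i^2+\omega^2}\Big),\qquad
\psi=r\omega+\frac{\theta\bar\alpha}{\omega}+\theta\sum_i\frac{w_i\beta_i\omega}{b_i^2+\omega^2}.
\]
The amplitude $\rho\le1$ is increasing. We use van der Corput's lemma \cite[Ch.~VIII, \S1.2]{Stein1993}: on any interval, $|\int\rho e^{\ii\psi}|$ is at most $K\lambda^{-1/2}\sup\rho$ if $\psi''\ge\lambda>0$, and at most $K\lambda^{-1}\sup\rho$ if $\psi'$ is monotone and $\psi'\ge\lambda>0$. Primes denote derivatives in $u$.

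The function $\omega/(b^2+\omega^2)=\sech(u-\log b)/(2b)$ is convex in $u$ where $\omega/b\notin(1/3,3)$. Let $J=[b_{\min}/3,3b_{\max}]$, with the extrema taken over $\PP$. For $\omega\notin J$,
\[
\psi''\ge r\omega+\theta\bar\alpha/\omega\ge c\sqrt{\theta r}.
\]
On $J$ the last term of $\psi$ has second derivative $O(\theta)$. Hence $\psi''\ge c\sqrt{\theta r}$ also holds on $J$ if $r\ge K_1\theta$, for a suitable $K_1$. If instead $r<K_1\theta$, the integral over $J$ is at most $Ke^{-c\theta}\le K(\theta r)^{-1/4}e^{-c\theta/2}$. In both cases, for every $\Omega\ge3b_{\max}$,
\begin{equation}
\label{eq:low}
\Big|\int_{\omega\le\Omega}\rho e^{\ii\psi}du\Big|\le K(\theta r)^{-1/4}e^{-c\theta/\Omega^2}.
\end{equation}
For $m<1$, letting $\Omega\to\infty$ proves \eqref{eq:kernel}.

For $m\ge1$, take $\Omega=K_2\theta^{1/2}m^{-1/4}\ge K_2$ with $K_2$ large. Then \eqref{eq:low} gives the first term of \eqref{eq:kernel}. For $\omega\ge\Omega$ we have $\omega^2\ge K_2^2\theta/r$, so
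\[
\psi'\ge r\omega-K\theta/\omega\ge r\Omega/2,
\]
and $\psi'$ is increasing there. The remaining integral is thus at most $K/(r\Omega)$, which is the second term.
\end{proof}

\begin{thm}
\label{thm:res}
Let all lines be resistive, i.e.\ $\tau_{ij}=0$.
\begin{enumerate}[(a)]
\item Under Assumption~\ref{ass:compact}, there is $K=K(\PP)$ such that every mG, with any line conductances and any $G_i\ge0$, satisfies
\[
\|S(t)\|_\infty\le K(1+t)^{-1/4}\qquad\forall t\ge0 .
\]
\item Fix a DGU with parameters $(C,G,\alpha,\beta,b)$, and let $h_\theta$ be the corresponding function in Proposition~\ref{pr:kernel}. The supremum of $\|S(t)\|_\infty$ over all mGs made of copies of this DGU equals
\begin{equation}
\label{eq:envelope}
E(t)=\frac1C\int_0^te^{-\theta G/C}|h_\theta(t-\theta)|\,d\theta .
\end{equation}
It is approached by binary trees with identical lines, and $E(t)\ge c\,t^{-1/4}$ for large $t$, with $c>0$ depending on the DGU.
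\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $X_\theta$ be the continuous-time Markov chain on the DGUs with jump rates $g_{ij}/C_i$. For $s>0$, the Feynman--Kac formula for finite chains gives
\[
(A(s)^{-1}d)_i=\int_0^\infty\Exp_i\Big[\exp\Big(-\int_0^\theta\frac{Y_{X_u}(s)}{C_{X_u}}du\Big)\frac{d_{X_\theta}}{C_{X_\theta}}\Big]d\theta .
\]
Let $w_j$ be the fraction of $[0,\theta]$ that the path spends at $j$, and let $\bar g=\sum_jw_jG_j/C_j\ge0$. The exponential, divided by $s$, equals $e^{-\theta s}e^{-\theta\bar g}\hat h_\theta(s)$, where $h_\theta$ is built from these weights. By \eqref{eq:kernel}, $|h_\theta(r)|\le K(\theta r)^{-1/4}$. We may therefore use Fubini's theorem and invert the transform: for almost every $t$,
\begin{equation}
\label{eq:FK}
(S(t)d)_i=\int_0^t\Exp_i\Big[e^{-\theta\bar g}\,h_\theta(t-\theta)\frac{d_{X_\theta}}{C_{X_\theta}}\Big]d\theta .
\end{equation}
Now integrate \eqref{eq:kernel} along $r=t-\theta$. The first term contributes at most
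\[
K\int_0^{t/2}(mt)^{-1/4}e^{-c\sqrt m}\,dm\le K\min\{t^{1/2},t^{-1/4}\}.
\]
The second term vanishes for $t<2$. Otherwise it contributes at most
\[
Kt^{-1}\int_0^{t/2}\theta^{-1/4}d\theta+Kt^{-1/2}\int_0^{t/2}r^{-3/4}dr\le Kt^{-1/4}.
\]
Since $S$ is continuous, (a) follows.

(b) For identical DGUs, $h_\theta$ and $\bar g$ do not depend on the path. Both sides of \eqref{eq:FK} are continuous in $t$, and $\|S(t)\|_\infty\le E(t)$.

Consider the complete binary tree of depth $\lceil2gt\rceil$ with all conductances equal to $gC$, and start $X$ at the root. Away from the root and the leaves, the depth $|X_\theta|$ increases at rate $2g$ and decreases at rate $g$. By the law of large numbers, $|X_\theta|/g\to\theta$ in probability as $g\to\infty$, for each $\theta\le t$. Take $d_j=f(|j|/g)$ with $f$ continuous and $|f|\le1$. At the root, \eqref{eq:FK} converges to $C^{-1}\int_0^te^{-\theta G/C}h_\theta(t-\theta)f(\theta)d\theta$. The supremum over $f$ is $E(t)$.

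To bound $E(t)$ from below, let $\theta\in[1,2]$. Denote by $J_0,J_1$ the Bessel functions. Then $s^{-1}e^{-\theta\alpha/s}$ is the transform of $q(r)=J_0(2\sqrt{\alpha\theta r})$, and $e^{-\theta\beta/(s+b)}-1$ is the transform of
\[
\chi(r)=-e^{-br}\sqrt{\theta\beta/r}\;J_1(2\sqrt{\theta\beta r}),\qquad |\chi(r)|\le2\beta e^{-br}.
\]
We have $h_\theta=q+\chi*q$, $|q|\le1$, $dq/dr=O(r^{-3/4})$ and $1+\int_0^\infty\chi=e^{-\theta\beta/b}$. Hence, uniformly in $\theta\in[1,2]$,
\[
h_\theta(r)=e^{-\theta\beta/b}q(r)+O(r^{-3/4})
=\frac{e^{-\theta\beta/b}\cos(2\sqrt{\alpha\theta r}-\pi/4)}{\sqrt\pi\,(\alpha\theta r)^{1/4}}+O(r^{-3/4}).
\]
For $r=t-\theta$, the argument of the cosine has $\theta$-derivative of exact order $\sqrt t$. The integral of the absolute value of the cosine over $[1,2]$ is thus bounded away from zero for large $t$. This gives $E(t)\ge ct^{-1/4}$.
\end{proof}

\begin{rmk}
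Theorem~\ref{thm:res}(a) also covers a plug-in or an unplugging performed at equilibrium. With resistive lines, such an event acts on the new mG as a load step, where $d_i$ is the change in the steady-state value of $I_i$.
\end{rmk}

\subsection{Inductive lines: a limit for general controllers}
\label{sec:imp}
Inductive lines carry waves, and a suitable graph focuses them on one bus. Let $\Lambda$ be the unweighted Laplacian of the hypercube $\{0,1\}^n$, so that $N=2^n$. Let $e_0$ be the indicator of the vertex $0$. For $\varpi>0$ put
\[
W(t)=q_t(\Lambda),\qquad q_t(\lambda)=\frac{\sin(\varpi t\sqrt\lambda)}{\varpi\sqrt\lambda},\qquad q_t(0)=t.
\]

\begin{prop}
\label{pr:cube}
There is an absolute constant $n_0$ such that, if $n\ge n_0$ and $\varpi T=\pi\sqrt n/2$, then
\[
\|W(T)e_0\|_1\ge\frac{T\sqrt N}{4n},\qquad \|W(t)e_0\|_2\le\frac Tn\quad\text{for }0\le t\le T.
\]
\end{prop}
\begin{proof}
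The Walsh characters of degree $k$ are eigenvectors of $\Lambda$ with eigenvalue $2k$, and they equal $1$ at the vertex $0$. Let $f(x)=\ii^{x_1+\dots+x_n}$. Its Walsh coefficients of degree $k$ equal
\[
\Big(\frac{1+\ii}2\Big)^{n-k}\Big(\frac{1-\ii}2\Big)^k=N^{-1/2}e^{\ii\pi(n-2k)/4}.
\]
Let $B$ be binomial with parameters $(n,1/2)$, and write $2B=n+\sqrt nZ$. Then
\[
\|W(t)e_0\|_2^2=\Exp\big[q_t(2B)^2\big],\qquad (W(T)f)_0=\sqrt N\,\Exp\big[q_T(2B)e^{-\ii\pi\sqrt nZ/4}\big].
\]
Note that $\varpi\sqrt n=\pi n/(2T)$. For $t\le T$, the quantity $\varpi\sqrt n\,|q_t(2B)|$ is at most $\sqrt2$ when $B\ge n/4$, and is always at most $\pi n/2$. The event $B<n/4$ has probability at most $e^{-n/8}$. Therefore $\|W(t)e_0\|_2\le(2\sqrt2/\pi+o(1))T/n$, which proves the second claim.

Uniformly for bounded $Z$,
\[
\varpi T\sqrt{2B}=\frac{\pi n}2+\frac{\pi\sqrt nZ}4-\frac{\pi Z^2}{16}+o(1).
\]
Since $e^{-\ii\pi\sqrt nZ/2}=(-1)^Be^{\ii\pi n/2}$, it follows that
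\[
2\ii\varpi\sqrt n\,q_T(2B)e^{-\ii\pi\sqrt nZ/4}=e^{\ii\pi n/2}e^{-\ii\pi Z^2/16}-(-1)^Be^{\ii\pi Z^2/16}+o(1).
\]
The bounds above and the tightness of $Z$ allow us to take expectations. The second term has mean $o(1)$, because flipping one Bernoulli summand of $B$ changes the sign $(-1)^B$ and moves $Z$ by $2/\sqrt n$. By the central limit theorem, the modulus of the mean of the first term tends to $(1+\pi^2/64)^{-1/4}$. Hence
\[
|(W(T)f)_0|=\big(\pi^{-1}(1+\pi^2/64)^{-1/4}+o(1)\big)\frac{T\sqrt N}{n}.
\]
The constant exceeds $0.3$. As $|f|=1$ and $W(T)$ is symmetric, the first claim follows.
\end{proof}

We now drop \eqref{eq:ctrl}. We only require that the input is measurable and that, for a constant $U$,
\begin{equation}
\label{eq:input}
\|u(t)\|_2\le U\Big(\sqrt N+\sup_{r\le t}\big(\|V(r)\|_2+\|I(r)\|_2\big)\Big),\qquad0\le t\le1 .
\end{equation}
This holds for the controllers \eqref{eq:ctrl} with bounded gains. It also holds for every controller whose duty cycles stay in $[0,1]$, since then $|u_i|$ is at most the source voltage. Such a controller may be centralized, and may know both the network and the load step.

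\begin{thm}
\label{thm:imp}
Fix DGU parameters $(R,L,C,G)$, a line time constant $\tau>0$, a constant $U$ and $\varepsilon\in(0,1]$. There are $c>0$ and $T\in(0,1]$ with the following property. For every $N=2^n$ with $n\ge n_0$, there are a hypercube mG of $N$ such DGUs, with identical lines of time constant $\tau$, and a load step with $\|d\|_\infty\le\varepsilon$, such that every input satisfying \eqref{eq:input} yields
\[
V_0(T)\ge c\,\frac{\sqrt N}{\log N}.
\]
\end{thm}
\begin{proof}
Let $g$ be the line conductance, and let $J=I-GV-d-C\dot V$ be the vector of net line currents. Then $\tau\dot J=-J+g\Lambda V$. With $\varpi^2=g/(\tau C)$, differentiating the first equation of \eqref{eq:model} gives
\[
\ddot V+\varpi^2\Lambda V=F,\qquad F=\frac{\dot I-G\dot V+J/\tau}{C},\qquad V(0)=0,\quad\dot V(0^+)=-\frac dC.
\]
Consequently,
\begin{equation}
\label{eq:duhamel}
V(t)=-\frac1CW(t)d+\int_0^tW(t-r)F(r)\,dr .
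\end{equation}
Let $\xi(t)=\sup_{r\le t}(\|V(r)\|_2+\|\dot V(r)\|_2+\|I(r)\|_2)$. By \eqref{eq:model} and \eqref{eq:input}, $\|F\|_2+\|\dot I\|_2\le K(\sqrt N+\xi)$ on $[0,1]$. On this interval $\|W\|_2\le1$ and $\|\dot W\|_2\le1$, so \eqref{eq:duhamel} gives $\xi(t)\le K\sqrt N+K\int_0^t\xi$. Gronwall's inequality yields $\|F\|_2\le K_0\sqrt N$ on $[0,1]$, with $K_0$ independent of $n$, $g$, $d$ and $u$.

Set $T=\min\{1,\varepsilon/(8CK_0)\}$. Choose $g$ so that $\varpi T=\pi\sqrt n/2$, and let $d=-\varepsilon\,\mathrm{sign}(W(T)e_0)$. By \eqref{eq:duhamel}, Proposition~\ref{pr:cube} and the Cauchy--Schwarz inequality,
\[
V_0(T)\ge\frac{\varepsilon T\sqrt N}{4Cn}-\frac{K_0T^2\sqrt N}{n}\ge\frac{\varepsilon T}{8C}\,\frac{\sqrt N}n.\qedhere
\]
\end{proof}

In this construction both the degree and the line conductance are of order $\log N$. Comparison with Theorem~\ref{thm:res} shows that the quasi-stationary approximation is not uniform over networks, however small $\tau$ is.

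\subsection{Capped conductances: the exact growth exponent}
\label{sec:exp}
By Theorem~\ref{thm:imp}, something must be known about inductive lines. We assume that each DGU knows an upper bound on their total conductance.

A \emph{catalogue} consists of a finite set $\Types$ of DGU types and a nonempty compact set $\TT\subset[0,\infty)$. Type $a$ has an admittance $Y_a$ of the form \eqref{eq:Y} and a cap $\kappa_a>0$. An mG is \emph{admissible} if each DGU $i$ has a type $a(i)\in\Types$, all $\tau_{ij}$ lie in $\TT$, and $\sum_jg_{ij}\le\kappa_{a(i)}$ for all $i$. The worst-case peak is
\[
\Gamma_N=\sup\big\{\|S(t)\|_\infty:\ t\ge0,\text{ admissible mGs with at most }N\text{ DGUs}\big\}.
\]
Restricting to connected mGs does not change $\Gamma_N$. Constants may now depend on the catalogue and on $p$, and also on $\omega$ when a frequency is fixed. For $2\le p<\infty$ and $x\in\Cset$, write $x^\#=|x|^{p-2}\bar x$, with $0^\#=0$.

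\begin{defn}
A \emph{$p$-certificate at $\omega>0$} is a choice of $\zeta_a\in\Cset$ and $\lambda_a\ge0$, $a\in\Types$, such that
\begin{gather}
\re\big(\zeta_aY_a(\ii\omega)\big)>\lambda_a\kappa_a,\label{eq:C1}\\
\re\big[\ell_\tau(\ii\omega)(x-y)(\zeta_ax^\#-\zeta_{a'}y^\#)\big]+\lambda_a|x|^p+\lambda_{a'}|y|^p\ge0\label{eq:C2}
\end{gather}
for all $a,a'\in\Types$, $\tau\in\TT$ and $x,y\in\Cset$. We set
\[
p^*=\sup\{p\ge2:\text{ a $p$-certificate exists at every }\omega>0\},\qquad\gamma=1/p^*.
\]
\end{defn}
Condition \eqref{eq:C1} involves one DGU and \eqref{eq:C2} involves one line. Both are linear in the unknowns. Passivity is the $2$-certificate $\zeta_a=1$, $\lambda_a=0$, so $0\le\gamma\le1/2$.

We need three preliminary results. The first passes from frequency to time.

\begin{prop}
\label{pr:decay}
Let $2\le p\le\infty$. Suppose that, for each $\omega>0$, $\|A(\ii\omega)^{-1}\|_p$ is bounded over all admissible mGs. Then $\|S(t)\|_p+\|\dot S(t)\|_p\le Ke^{-ct}$ for all admissible mGs.
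\end{prop}
\begin{proof}
By the Schur test, a Laplacian with complex weights $w_{ij}$ has $\ell^p$ norm at most $2\max_i\sum_j|w_{ij}|$. Hence, with $\mathbf C=\diag(C_i)$,
\[
M(s):=sA(s)=s^2\mathbf C+sQ(s)+\diag(C_i\alpha_i),
\]
where $Q$ and $dQ/ds$ are analytic and uniformly bounded in a fixed half-plane $\re s\ge-c_0$. So $M(s)^{-1}$ is uniformly bounded near $s=0$, and $M(s)^{-1}=s^{-2}\mathbf C^{-1}+O(|s|^{-3})$ uniformly for large $|s|$.

On bounded subsets of the half-plane, $M$ is uniformly Lipschitz. By the hypothesis and conjugation, every other point of the imaginary axis therefore has a neighborhood where $M^{-1}$ is uniformly bounded. By compactness, $\|M(s)^{-1}\|_p\le K/(1+|s|^2)$ on a strip $|\re s|\le c$.

Since $M$ is also invertible for $\re s>0$, we can move the inversion contour to $\re s=-c$. This bounds $S$. For $\dot S$, apply the same argument to $sM(s)^{-1}-\mathbf C^{-1}/(s+2c)$, which is $O(|s|^{-2})$.
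\end{proof}

In the next two propositions $\omega>0$ is fixed, and $Y_a$, $\ell_\tau$, $\LL$ are evaluated at $\ii\omega$.

\begin{prop}
\label{pr:dual}
Suppose that there is no $p$-certificate at $\omega$. Then there are a nonempty set $\Types_0\subset\Types$, numbers $m_a>0$ for $a\in\Types_0$, and finitely many tuples
\[
(a_l,a'_l,\tau_l,z_l,w_l)\in\Types_0\times\Types_0\times\TT\times(\Cset\setminus\{0\})\times(0,\infty),\qquad l=1,\dots,k,
\]
such that, for each $a\in\Types_0$ and with $\ell_l=\ell_{\tau_l}$,
\begin{gather}
m_aY_a+\sum_{l:\,a_l=a}w_l\ell_l(1-z_l)+\sum_{l:\,a'_l=a}w_l|z_l|^p\ell_l(1-z_l^{-1})=0,\label{eq:bal}\\
\sum_{l:\,a_l=a}w_l+\sum_{l:\,a'_l=a}w_l|z_l|^p\le\kappa_am_a.\label{eq:cap}
\end{gather}
\end{prop}
\begin{proof}
In the real vector space $(\Cset\times\Rset)^\Types$, let $[z,r]_a$ be the vector with entry $(z,r)$ at $a$ and zeros elsewhere. Let $\KK$ be the convex cone generated by the vectors $[0,1]_a$ and
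\begin{equation}
\label{eq:gen}
\big[\ell_\tau(x-y)x^\#,|x|^p\big]_a+\big[\ell_\tau(y-x)y^\#,|y|^p\big]_{a'},\qquad|x|^p+|y|^p=1,
\end{equation}
for $a,a'\in\Types$ and $\tau\in\TT$. The generators form a compact set on which the second components add up to $1$. Hence $\KK$ is closed.

A certificate is precisely a linear functional $\sum_a(\re(\zeta_az_a)+\lambda_ar_a)$ that is nonnegative on $\KK$ and positive on every $[Y_a,-\kappa_a]_a$. By strict separation, a certificate exists if and only if the convex hull of the latter vectors misses $-\KK$. So there are $m_a\ge0$, not all zero, for which $-\sum_am_a[Y_a,-\kappa_a]_a$ is a finite positive combination of generators.

A generator \eqref{eq:gen} with $y=0$ equals $[\ell_\tau,1]_a$. This vector is also obtained with $a'=a$ and $(x,y)=2^{-1/p}(1,\ii)$. The case $x=0$ is symmetric, so we may assume $xy\ne0$ throughout. Multiplying $(x,y)$ by $\sigma\in\Cset\setminus\{0\}$ multiplies \eqref{eq:gen} by $|\sigma|^p$. We may thus rescale to $(x,y)=(1,z_l)$. The two components at $a$ now give \eqref{eq:bal} and \eqref{eq:cap}. By \eqref{eq:cap}, types with $m_a=0$ occur in no tuple, and we discard them.
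\end{proof}

To turn these data into a network, we first allow a fractional number of DGUs at each node. A \emph{weighted mG} has nodes $\nu$ with a type $a(\nu)$ and a mass $\mu_\nu>0$. Its lines have time constants in $\TT$ and total conductance at most $\kappa_{a(\nu)}\mu_\nu$ at $\nu$. Define
\[
B=\diag(Y_{a(\nu)})+\diag(\mu_\nu)^{-1}\LL,\qquad\|x\|_\mu^2=\sum_\nu\mu_\nu|x_\nu|^2 .
\]
Let $\Phi_N$ be the supremum of $\|A(\ii\omega)^{-1}\|_\infty$ over admissible mGs with at most $N$ DGUs.

\begin{prop}
\label{pr:weighted}
There are $K$ and $q<1$ such that every finite weighted mG has the following properties.
\begin{enumerate}[(a)]
\item If $f$ is supported at graph distance at least $D\ge0$ from a node $o$, then $\sqrt{\mu_o}\,|(B^{-1}f)_o|\le Kq^D\|f\|_\mu$.
\item If there are $n$ nodes and all masses are at least $1$, then $\|B^{-1}\|_\infty\le K\sqrt n\,\Phi_{2\sum\mu_\nu}$.
\end{enumerate}
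\end{prop}
\begin{proof}
(a) In the inner product of $\|\cdot\|_\mu$ we have $\re\langle Bx,x\rangle\ge\min_a\re Y_a\,\|x\|_\mu^2$. The Schur test gives $\|B\|_\mu\le K$. Hence $\|\mathrm{Id}-\epsilon B\|_\mu\le q<1$ for a fixed small $\epsilon>0$. In the series $B^{-1}f=\epsilon\sum_{j\ge0}(\mathrm{Id}-\epsilon B)^jf$, the terms with $j<D$ vanish at $o$. This proves (a).

(b) Suppose first that the masses are integers. Replace each node $\nu$ by $\mu_\nu$ DGUs. Replace a line of conductance $g$ between $\nu$ and $\nu'$ by all $\mu_\nu\mu_{\nu'}$ lines between the two groups, each with conductance $g/(\mu_\nu\mu_{\nu'})$ and the same time constant. The resulting mG is admissible, and $A(\ii\omega)$ acts as $B$ on vectors that are constant on groups. Thus $\|B^{-1}\|_\infty\le\Phi_{\sum\mu_\nu}$.

In general, let $B'$ correspond to the same lines and the masses $\mu'_\nu=\lceil\mu_\nu\rceil\le2\mu_\nu$. The caps remain valid. Given $f$ with $\|f\|_\infty\le1$, let $x=B'^{-1}(\mu f/\mu')$, with entrywise operations. Then $\|x\|_\infty\le\Phi_{2\sum\mu_\nu}$ and
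\[
Bx=f-e,\qquad e_\nu=\frac{\mu'_\nu-\mu_\nu}{\mu_\nu}\,Y_{a(\nu)}x_\nu .
\]
Since $\mu_\nu\ge1$, we have $\|e\|_\mu\le K\sqrt n\|x\|_\infty$. Part (a) with $D=0$ gives $\|B^{-1}e\|_\infty\le K\|e\|_\mu$. The claim follows from $B^{-1}f=x+B^{-1}e$.
\end{proof}

\begin{thm}
\label{thm:exp}
For every catalogue, $\Gamma_N=N^{\gamma+o(1)}$ as $N\to\infty$. More precisely, let $2\le p<\infty$.
\begin{enumerate}[(a)]
\item If a $p$-certificate exists at every $\omega>0$, then every admissible mG with $N$ DGUs satisfies
\[
\|S(t)\|_\infty+\|\dot S(t)\|_\infty\le KN^{1/p}e^{-ct}.
\]
\item Otherwise, $\Gamma_N\ge N^{1/p}(\log N)^{-K}$ for all large $N$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Fix $\omega$ and a certificate, and let $\eta>0$ be the smallest gap in \eqref{eq:C1}. For $x\in\Cset^N$, applying \eqref{eq:C2} to every line gives
\[
\re\sum_i\zeta_{a(i)}x_i^\#(A(\ii\omega)x)_i\ge\sum_i\Big(\re(\zeta_{a(i)}Y_{a(i)})-\lambda_{a(i)}\sum_jg_{ij}\Big)|x_i|^p\ge\eta\|x\|_p^p .
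\]
By H\"older's inequality, $\|A(\ii\omega)^{-1}\|_p\le\max_a|\zeta_a|/\eta$. Now use Proposition~\ref{pr:decay} and the inequality $\|\cdot\|_\infty\le N^{1/p}\|\cdot\|_p$ for $N\times N$ matrices.

(b) Fix $\omega$ with no $p$-certificate. Necessarily $p>2$. Take the data of Proposition~\ref{pr:dual}.

\emph{Step 1: an infinite network with a sustained oscillation.}
For $\xi\in\Zset^k$ put $z^\xi=\prod_lz_l^{\xi_l}$ and $\rho(\xi)=|z^\xi|^{-p}$. The nodes are the pairs $(a,\xi)\in\Types_0\times\Zset^k$, with type $a$ and mass $m_a\rho(\xi)$. For each $l$ and $\xi$, join $(a_l,\xi)$ to $(a'_l,\xi+e_l)$ by a line of conductance $w_l\rho(\xi)$ and time constant $\tau_l$. Here $e_l$ is the $l$-th unit vector.

Since $\rho(\xi-e_l)=|z_l|^p\rho(\xi)$, inequality \eqref{eq:cap} says that the caps hold. Likewise, \eqref{eq:bal} says that $x_{(a,\xi)}=z^\xi$ solves $Bx=0$ at every node. Note that $|x_{(a,\xi)}|=\rho(\xi)^{-1/p}$, and that $\rho$ changes by a bounded factor along each line.

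\emph{Step 2: truncation.}
Fix $K_1$ with $K_1(1-2/p)>2k$. For large $H$, put $\delta=(\log H)^{-K_1}$. Keep the nodes with
\[
\|\xi\|_1\le(\log H)^2,\qquad\delta\le\rho(\xi)\le H,
\]
and the lines between them. This is a weighted mG with $n\le K(\log H)^{2k}$ nodes. From now on $B$ is its matrix, and $x$ is restricted to it.

The vector $f=Bx$ is supported on nodes that have lost a line, and $|f_{(a,\xi)}|\le K\rho(\xi)^{-1/p}$. Split it as $f=f_1+f_2+f_3$, with disjoint supports contained respectively in
\[
\{\rho\le K\delta\},\qquad\{\|\xi\|_1\ge(\log H)^2-1\},\qquad\{\rho\ge H/K\}.
\]
Then
\[
\|f_1\|_\mu^2\le Kn\delta^{1-2/p}\to0,\qquad\|f_2\|_\mu^2\le KnH,\qquad\|f_3\|_\infty\le KH^{-1/p}.
\]
Let $o=(a,0)$ for some $a\in\Types_0$. Apply Proposition~\ref{pr:weighted}(a) to $f_1$ with $D=0$, and to $f_2$ with $D=(\log H)^2-1$. It shows that $(B^{-1}f_1)_o$ and $(B^{-1}f_2)_o$ tend to $0$ as $H\to\infty$. But $(B^{-1}f)_o=x_o=1$. Hence $|(B^{-1}f_3)_o|\ge1/2$ for large $H$, and
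\[
\|B^{-1}\|_\infty\ge cH^{1/p}.
\]

\emph{Step 3: back to admissible mGs.}
Divide all masses and conductances by $\delta\min_{a\in\Types_0}m_a$. This leaves $B$ unchanged. The masses become at least $1$, and their sum is at most $KnH/\delta\le H(\log H)^K$. Since $H$ is an arbitrary large real number, Proposition~\ref{pr:weighted}(b) gives
\[
\Phi_N\ge N^{1/p}(\log N)^{-K}\qquad\text{for all large }N.
\]

\emph{Step 4: back to load steps.}
Part (a) with $p=2$ gives $\|S(t)\|_\infty\le K\sqrt Ne^{-ct}$. Split the integral in
\[
A(\ii\omega)^{-1}=\ii\omega\int_0^\infty e^{-\ii\omega t}S(t)\,dt
\]
at $t=(\log N)/(2c)$. We obtain $\Phi_N\le K(1+\Gamma_N\log N)$, which proves (b).

Finally, (a) gives $\limsup\log\Gamma_N/\log N\le1/p^*$. Part (b), applied to every $p>p^*$, gives the matching lower bound. If $p^*=\infty$, the lower bound follows from $\Gamma_N\ge\Gamma_1>0$.
\end{proof}

Since $V=-\dot S*d$, the same exponent governs the worst-case peak under all time-varying loads with $|d_i(t)|\le1$.

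\begin{rmk}
\label{rmk:nyquist}
For one type and $\TT=\{\tau\}$, the exponent can be read from a Nyquist plot. Let $w(\omega)=(1+\ii\omega\tau)Y(\ii\omega)$ and
\[
\WW_p=\mathrm{conv}\Big\{\frac{\cosh((1-2/p)t+\ii\theta)}{\cosh t}:\ t,\theta\in\Rset\Big\}.
\]
The set inside the braces consists of the values of $yx^\#+xy^\#$ on $|x|^p+|y|^p=1$, and it contains $1$. By the separation argument in Proposition~\ref{pr:dual}, a $p$-certificate at $\omega$ exists if and only if $1+w(\omega)/\kappa\notin\WW_p$.

For $p>2$, the set $\WW_p$ contains a triangle with vertices $1$ and $\pm\ii\epsilon$, for some $\epsilon>0$. If $\tau>0$, then $\arg(-w(\omega))\to0$ as $\omega\to\infty$. It follows that $\gamma\to1/2$ as $\kappa\to\infty$.
\end{rmk}

\subsection{PnP operations}
\label{sec:pnp}
The value of $\gamma$ is defined through all types jointly. Whether it vanishes can be decided one type at a time. Define
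\begin{equation}
\label{eq:D}
D_a(\omega)=\inf\Big\{\Big|Y_a(\ii\omega)+\sum_lg_l\ell_{\tau_l}(\ii\omega)\Big|-\sum_lg_l|\ell_{\tau_l}(\ii\omega)|\Big\},
\end{equation}
where the infimum is over finite families with $g_l\ge0$, $\sum_lg_l\le\kappa_a$ and $\tau_l\in\TT$.

\begin{thm}
\label{thm:test}
For every catalogue the following statements hold.
\begin{enumerate}[(a)]
\item $\gamma=0$ if and only if $D_a(\omega)\ge0$ for all $a\in\Types$ and $\omega>0$.
\item If $D_a(\omega)>0$ for all $a$ and $\omega>0$, then $\|S(t)\|_\infty+\|\dot S(t)\|_\infty\le Ke^{-ct}$ for all admissible mGs, of every size.
\item Let $\TT=\{\tau\}$, $w_a(\omega)=(1+\ii\omega\tau)Y_a(\ii\omega)$ and
\begin{equation}
\label{eq:kstar}
\kappa_a^*=\inf\Big\{\frac{|w_a(\omega)|^2}{-2\re w_a(\omega)}:\ \omega>0,\ \re w_a(\omega)<0\Big\}.
\end{equation}
If $\kappa_a<\kappa_a^*$ for all $a$, then $\Gamma_N$ is bounded. If $\kappa_a>\kappa_a^*$ for some $a$, then $\gamma>0$. The threshold $\kappa_a^*$ is finite if and only if $\tau>0$.
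\item For any filter parameters, any $G_a\ge0$ and any cap $\kappa_a$, there are gains satisfying Assumption~\ref{ass:gains} for which $D_a(\omega)>0$ for all $\omega>0$ and all $\TT$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Suppose that $D_a(\omega)\ge0$ for all $a$, but that for some $p$ there is no $p$-certificate at $\omega$. Take the data of Proposition~\ref{pr:dual}. By \eqref{eq:cap}, the weights in \eqref{eq:bal}, divided by $m_a$, form a family allowed in \eqref{eq:D}. Moving the terms with $z_l$ and $z_l^{-1}$ to the other side of \eqref{eq:bal} and taking moduli, we get
\[
\sum_{a_l=a}w_l|\ell_l|+\sum_{a'_l=a}w_l|\ell_l||z_l|^p\le\sum_{a_l=a}w_l|\ell_l||z_l|+\sum_{a'_l=a}w_l|\ell_l||z_l|^{p-1}.
\]
Summing over $a$ gives $\sum_lw_l|\ell_l|(1-|z_l|)(1-|z_l|^{p-1})\le0$. Each term is nonnegative, so all $|z_l|=1$. The sum of the equations \eqref{eq:bal} then reads
\[
\sum_am_aY_a+\sum_lw_l\ell_l|1-z_l|^2=0 .
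\]
This is impossible, because the real part is positive. Hence $p^*=\infty$.

Conversely, let $D_a(\omega)<0$. Choose a family and $r\in(0,1)$ with $|Y_a+\sum g_l\ell_l|<r\sum g_l|\ell_l|$. Suppose that a $p$-certificate exists at $\omega$, and scale it so that $|\zeta_a|=1$. By \eqref{eq:C1}, $\lambda_a<|Y_a|/\kappa_a$. Apply \eqref{eq:C2} with $a'=a$, $\tau=\tau_l$, $x=1$ and $y=r|\ell_l|/(\zeta_a\ell_l)$, so that $|y|=r$. Multiply by $g_l$, sum over $l$ and add \eqref{eq:C1}. The result is
\[
0<\Big|Y_a+\sum_lg_l\ell_l\Big|-r\sum_lg_l|\ell_l|+Kr^{p-1},
\]
with $K$ independent of $p$. This fails for all large $p$, so $p^*<\infty$.

(b) Every row of $A(\ii\omega)$ is diagonally dominant with margin at least $\min_aD_a(\omega)$. Looking at an entry of $x$ of largest modulus gives $\|A(\ii\omega)x\|_\infty\ge\min_aD_a(\omega)\|x\|_\infty$. Apply Proposition~\ref{pr:decay} with $p=\infty$.

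(c) Here $D_a=|\ell_\tau|\min_{0\le g\le\kappa_a}(|w_a+g|-g)$, and $|w_a+g|-g$ has the sign of $|w_a|^2+2g\re w_a$. The first two claims thus follow from (b) and (a). Moreover, $\re w_a=\re Y_a-\omega\tau\im Y_a$. This is always positive if $\tau=0$, and it is negative for large $\omega$ if $\tau>0$.

(d) Choose $b=M$ and $\alpha=\beta=M^2$. Then $Y_a(s)=G_a+C_aM\,y(s/M)$, where $y(s)=s+1/s+1/(s+1)$. On the imaginary axis $\re y>0$ and $\inf|y|>0$. For large $M$ we therefore have $|Y_a(\ii\omega)|>2\kappa_a$ for all $\omega>0$. Since $|\ell_\tau|\le1$, it follows that $D_a\ge|Y_a|-2\kappa_a>0$.
\end{proof}

\textbf{Plugging-in operation.} A new DGU declares a cap at least equal to the total conductance of its lines, and selects gains with $D_a>0$. Each future neighbor checks that its own cap is not exceeded. If so, no controller is retuned, and Theorem~\ref{thm:test}(b) bounds the load transients of the enlarged mG. The constants depend only on the catalogue of types in use.

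\textbf{Unplugging operation.} Removing DGUs or lines preserves admissibility, so no check is needed.

\begin{rmk}
Theorem~\ref{thm:test}(b) also gives a size-independent operating region for nonlinear loads. Let the deviation of load $i$ be $G_iV_i+q_i(V_i)+d_i(t)$, where $q_i$ is locally Lipschitz and $|q_i(V)|\le QV^2$ for $|V|\le\bar V$. This covers constant-power components when the total incremental conductance $G_i$ is nonnegative. Let $\Gamma$ be a uniform bound on $\int_0^\infty\|\dot S(t)\|_\infty dt$, and suppose that
\[
|d_i(t)|\le\varepsilon,\qquad0<\varepsilon<\min\{\bar V/(2\Gamma),\,1/(4Q\Gamma^2)\}.
\]
As long as $\|V\|_\infty\le2\Gamma\varepsilon$, the convolution formula gives $\|V\|_\infty\le\Gamma(\varepsilon+4Q\Gamma^2\varepsilon^2)<2\Gamma\varepsilon$. By continuity, this bound holds for all times, in every admissible mG.
\end{rmk}

\section{An example}
\label{sec:ex}
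Consider a single type with $C=\alpha=\beta=b=1$ and $G=0$, in normalized units. Every mG built from it is stable, for all lines. With resistive lines, Theorem~\ref{thm:res} bounds the peak regardless of the conductances.

Now let $\tau=1$. Then $w(\omega)=2-\omega^2+\ii(\omega-1/\omega)$. Substituting $y=\omega^2-2$ in \eqref{eq:kstar} gives
\[
\kappa^*=\frac12\min_{y>0}\Big(y+1+\frac1{y(y+2)}\Big)\approx1.114 .
\]
The worst-case peak is bounded for $\kappa<\kappa^*$, and it grows as a positive power of $N$ for $\kappa>\kappa^*$.

For $\kappa=10$ and $\omega^2=12$, we have $1+w/\kappa=11\ii/(10\sqrt{12})\approx0.318\,\ii$. The set $\WW_4$ contains the segment between $\pm\ii/(2\sqrt2)\approx\pm0.354\,\ii$, because $\max_t\sinh(t/2)/\cosh t=1/(2\sqrt2)$. By Remark~\ref{rmk:nyquist} and Theorem~\ref{thm:exp}(b), $\Gamma_N\ge N^{1/4-o(1)}$. This happens although, by Proposition~\ref{pr:decay} with $p=2$, the step responses of all these mGs decay at a common exponential rate.

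\section{Conclusions}
We have determined, for the averaged linear model, how the worst bus voltage of a PnP DC mG scales with its size. With resistive lines and DGU parameters in a compact set, the controllers of \cite{Tucci2018} give a peak bound and a settling law that hold for every topology. With inductive lines of unrestricted conductance, no controller with bounded or linearly bounded output gives a size-independent peak bound. For finite catalogues with capped conductances, local $\ell^p$ certificates give the exact growth exponent, and a single-DGU test decides whether it is zero.

These are worst-case statements, and a particular mG may behave much better. Four questions remain open. The first is the logarithmic gap between \eqref{eq:energy} and Theorem~\ref{thm:imp}. The second is whether $\Gamma_N$ is bounded in the borderline case of Theorem~\ref{thm:test}, where we only prove $\Gamma_N=N^{o(1)}$. The third is the exponent under a bound on the degree, since the extremal networks of Theorem~\ref{thm:exp} may have large degrees. The fourth is the peak under repeated plug-in events that do not wait for equilibrium.

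\begin{thebibliography}{99}
\small
\bibitem{Tucci2016} M.~Tucci, S.~Riverso, J.~C.~Vasquez, J.~M.~Guerrero and G.~Ferrari-Trecate, ``A decentralized scalable approach to voltage control of DC islanded microgrids,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~24, 2016.
\bibitem{Tucci2018} M.~Tucci, S.~Riverso and G.~Ferrari-Trecate, ``Voltage stabilization in DC microgrids: an approach based on line-independent plug-and-play controllers,'' arXiv:1609.02456, 2016.
\bibitem{Nahata2020} P.~Nahata, R.~Soloperto, M.~Tucci, A.~Martinelli and G.~Ferrari-Trecate, ``A passivity-based approach to voltage stabilization in DC microgrids with ZIP loads,'' \emph{Automatica}, vol.~113, 2020.
\bibitem{Strehle2020} F.~Strehle, M.~Pfeifer, A.~J.~Malan, S.~Krebs and S.~Hohmann, ``A scalable port-Hamiltonian approach to plug-and-play voltage stabilization in DC microgrids,'' arXiv:2002.05050, 2020.
\bibitem{Lestas2006} I.~Lestas and G.~Vinnicombe, ``Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~51, 2006.
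\bibitem{Pates2019} R.~Pates and E.~Mallada, ``Robust scale-free synthesis for frequency control in power systems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~6, 2019.
\bibitem{Laib2023} K.~Laib, J.~Watson, Y.~Ojo and I.~Lestas, ``Decentralized stability conditions for DC microgrids: beyond passivity approaches,'' \emph{Automatica}, vol.~149, 2023.
\bibitem{Vorobev2026} P.~Vorobev, A.~Gorbunov, Y.~Chen, J.~Bialek and B.~Chaudhuri, ``Plug-and-play stability certificates compliant with black-box models of devices,'' arXiv:2609.26510, 2026.
\bibitem{Sadabadi2021} M.~S.~Sadabadi, ``Line-independent plug-and-play voltage stabilization and $L_2$ gain performance of DC microgrids,'' \emph{IEEE Control Syst. Lett.}, vol.~5, pp.~1609--1614, 2021.
\bibitem{Sun2026} Z.~Sun, S.~Jiang, X.~Peng, X.~Zhu, X.~He and H.~Geng, ``Decentralized certification of regional pole placement via positive functions with application to DC microgrids,'' arXiv:2605.13529, 2026.
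\bibitem{Monir2026} N.~Monir, M.~S.~Sadabadi and S.~Soudjani, ``Passivity-based decentralized safe policy synthesis for DC microgrids,'' arXiv:2612.04182, 2026.
\bibitem{Swaroop1996} D.~Swaroop and J.~K.~Hedrick, ``String stability of interconnected systems,'' \emph{IEEE Trans. Autom. Control}, vol.~41, 1996.
\bibitem{Besselink2018} B.~Besselink and S.~Knorn, ``Scalable input-to-state stability for performance analysis of large-scale networks,'' \emph{IEEE Control Syst. Lett.}, vol.~2, 2018.
\bibitem{Bamieh2012} B.~Bamieh, M.~R.~Jovanovi\'c, P.~Mitra and S.~Patterson, ``Coherence in large-scale networks: dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
\bibitem{Tegling2023} E.~Tegling, B.~Bamieh and H.~Sandberg, ``Scale fragilities in localized consensus dynamics,'' arXiv:2203.11708, 2022.
\bibitem{Liskevich1995} V.~A.~Liskevich and M.~A.~Perelmuter, ``Analyticity of submarkovian semigroups,'' \emph{Proc. Amer. Math. Soc.}, vol.~123, 1995.
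\bibitem{Haase2016} M.~Haase, P.~C.~Kunstmann and H.~Vogt, ``On the numerical range of generators of symmetric $L_\infty$-contractive semigroups,'' \emph{Arch. Math.}, vol.~107, 2016.
\bibitem{Bauer2013} F.~Bauer, B.~Hua and M.~Keller, ``On the $\ell^p$ spectrum of Laplacians on graphs,'' \emph{Adv. Math.}, vol.~248, 2013.
\bibitem{Moore2002} C.~Moore and A.~Russell, ``Quantum walks on the hypercube,'' in \emph{Proc. RANDOM}, 2002.
\bibitem{Stein1993} E.~M.~Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.
\end{thebibliography}

\end{document}
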